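# Most Large Mixed Membership Ranking Models are Learnable up to the Rank Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mixed membership ranking model on $Q$ items is a topic model whose $W=Q(Q-1)$ words are outcomes of pairwise comparisons. Its known learning guarantees rest on separability, which random rankings lose once there are more than about $\log_2W$ topics. We prove that most such models remain learnable in polynomial time with up to order $W/\log^6W$ topics. This is within logarithmic factors of the identifiability limit $W/2+1$. Two comparisons per user suffice, and the topic weights may follow any unknown prior with a full-rank second moment. The topics need no parametric form: each is a random relabeling of an arbitrary nondegenerate comparison matrix. Total rankings and Mallows reference rankings are recovered exactly. For total rankings, the number of users is also optimal up to logarithmic factors. The proof shows that one statistic, a sum over four-cycles of items, singles out the topics inside their linear span.**

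## I. Introduction

Mixed membership ranking models explain the pairwise comparisons of a population through $K$ shared latent rankings [2], [3]. Users play the role of documents, comparisons that of words, and rankings that of topics. The learning problem is to recover the topics from a few comparisons per user, without knowing how users mix them.

Worst-case guarantees are limited even when every user follows a single topic. The algorithms of [5], [6] are polynomial for fixed $K$, and identifiability requires about $\log_2K$ comparisons per user [6]. Tensor methods need only three comparisons, but they assume single-topic users or a specified prior such as the Dirichlet [7], [8].

For a general prior, the established route is **separability** [4], which asks that each topic own a novel word. Ding, Ishwar and Saligrama [1] showed that high dimensionality makes this condition approximately true for most Dirichlet topic matrices. They proposed the same program for ranking models and pursued it in [3]. For rankings, however, the program stops early. A given word is novel to a given one of $K$ random rankings with probability $2^{-K}$, so separability holds with probability at most $W2^{-K}$. The signature condition of [9] has the same logarithmic limit. Does high dimensionality keep the problem tractable after the novel words are gone?

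In this paper we show that it does, almost up to the point where the topics must become linearly dependent. Existing tools for extracting vectors from their span stop well short of this point. Sufficient scattering gives identifiability without a polynomial-time guarantee [10]. Sign component decomposition [11] and independent component analysis [12] require $K=O(\sqrt W)$, and low-degree lower bounds suggest that this barrier is real for unstructured topics [12], [13]. Methods that find rank-one or bounded-rank matrices in a subspace go further [14]–[16], but the comparison matrix of a ranking has nearly full rank.

Our statistic is the trace of a fourth power. It is related to the rank-one test of [14], and it appears as a contrast function in free component analysis [17]. Our main technical contribution is to show that it is diagonal in operator norm on a span of nearly full dimension. The rounding that follows is adapted from [18], [19].

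Section II defines the model. Section III states and proves the main result. Section IV gives matching lower bounds and examines the assumptions.

## II. Mixed Membership Ranking Models

A *comparison matrix* is an antisymmetric $Q\times Q$ matrix $S$ with entries in $[-1,1]$. Under $S$, item $i$ beats item $j$ with probability $(1+S(i,j))/2$, and this outcome is the word $(i,j)$. Fix unknown comparison matrices $S_1^0,\dots,S_K^0$, called *templates*. The data are generated as follows.

1. For each topic $k$, independently draw a uniform permutation $\pi_k$ and a uniform sign $s_k$. Set $S_k(i,j)=s_kS_k^0(\pi_k(i),\pi_k(j))$.
2. For each of $M$ users, independently draw a weight vector $\theta$ from an unknown prior on the probability simplex.
3. For each of the user's $N\ge2$ comparisons, independently draw a uniform pair of items, a topic $k$ from $\theta$, and an outcome from $S_k$.

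This is the topic model with $\beta_{(i,j),k}=(1+S_k(i,j))/W$. As in [2], [3], we assume that $R=\mathbb E\theta\theta^\top$ has full rank. Let $\rho>0$ be a lower bound on its smallest eigenvalue.

Write $J$ for the orthogonal projector that annihilates the all-ones vector, in any dimension.

**Definition 1 ($\kappa$-nondegeneracy).** A $Q\times Q$ comparison matrix $S$ is $\kappa$-nondegenerate if
$$\kappa(S):=Q^{-4}\operatorname{tr}\big((JSJ)^4\big)\ge\kappa .$$

Expanding the trace gives
$$\kappa(S)=\mathbb E\prod_{t=1}^4\big(S(i_t,i_{t+1})-S(i_t',i_{t+1})\big),\qquad i_5=i_1,\tag{1}$$
where the eight indices are independent and uniform.

The standard models are nondegenerate.

- A total ranking has $S(i,j)=\operatorname{sign}(j-i)$. Then $JSJ$ is circulant with singular values $|\cot(\pi m/Q)|$, $1\le m<Q$, and $0$. Hence $\kappa(S)\to1/45$.
- A Mallows permutation with dispersion $\phi<1$ has at most $Q\phi/(1-\phi)$ inversions on average. By (1), its comparison matrix has the same limit.
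- For Bradley–Terry scores drawn from a fixed continuous law, the limiting centered kernel is nonzero, so $\kappa(S)$ has a positive limit.

In the first two cases the sign $s_k$ merely reverses a uniform ranking. These cases are the models of [2] and [3] with uniformly random reference rankings. Table I compares the available guarantees.

| Approach | Topics | Weight prior | $N$ | Range of $K$ |
|---|---|---|---|---|
| Separability [2], [3] | rankings, Mallows | any, full rank | 2 | $O(\log W)$ |
| Sign decomposition [11] | sign vectors, exact span | any, full rank | 2 | $O(\sqrt W)$ |
| Tensor methods [7], [8] | linearly independent | single-topic or Dirichlet | 3 | $O(W)$ |
| This paper | any nondegenerate templates | any, full rank | 2 | $O(W/\log^6W)$ |

*TABLE I. Polynomial-time guarantees for learning latent rankings.*

## III. Learnability Beyond Separability

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Eigenproblems and semidefinite programs are treated as polynomial-time primitives.

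**Theorem 1.** *Let the templates be $\kappa$-nondegenerate, let $\epsilon\in(0,1)$, and suppose that*
$$K+Q\le\frac{c\,\epsilon^2Q^2}{\log^6Q},\qquad M\ge M_0:=\frac{C\,W\log^2Q}{\epsilon^2\rho^2}.\tag{2}$$
*There is a randomized algorithm, polynomial in $Q$ and $M$, that takes $K$ and the data and returns $\hat S_1,\dots,\hat S_K$. With probability at least $1-1/Q$, the following hold after reordering.*

*(a) There are scalars $t_k\ne0$ such that $\|\hat S_k/t_k-S_k\|_\infty\le\epsilon$ for every $k$.*

*(b) If $M\ge KM_0$, then $\|\hat S_k-S_k\|_\infty\le\epsilon$ for every $k$. This remains true if the weight prior is chosen after seeing the topics.*

**Corollary 1.** *With probability at least $1-2/Q$, uniformly random total rankings are recovered exactly under (2) with $\epsilon=1/2$. The same is true of the reference rankings of Mallows topics with dispersions at most a fixed $\phi<1$, under (2) with $\epsilon=(1-\phi)/3$ and $M\ge KM_0$.*

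The key idea is as follows. Word co-occurrences reveal the span of the centered, normalized topics $B_k$. On this span,
$$\operatorname{tr}\Big(\sum_kx_kB_k\Big)^4\approx\sum_kx_k^4\operatorname{tr}B_k^4,$$
so the topics are the axes of a quartic form. A sum of entrywise fourth powers has $W$ terms and can resolve the axes only when $K^2\lesssim W$. The trace has about $W^2$ terms, one per four-cycle, and resolves them until $K^2$ approaches $W^2$. We locate the axes on one third of the items and read off the topics on the remaining items.

*Proof of Theorem 1:* Put
$$\delta=\frac{\sqrt{K+Q}\,\log^{5/2}Q}{Q},\qquad \zeta=\frac1\rho\sqrt{\frac{W\log Q}{M}} .$$
By choosing the constants in (2), we may assume that $Q$ is large and that $(\delta+\zeta)\sqrt{\log Q}$ is as small a multiple of $\epsilon$ as we wish. In case (b), the same holds for $\zeta\sqrt K$. "With high probability" will mean with probability at least $1-Q^{-2}$. We use a bounded number of such events.

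Split the users into two halves and keep the first two words $w_1,w_2$ of each user. Split the items into three groups of size at least $\lfloor Q/3\rfloor$. Steps 1–4 are run for each group $I$, with $q=|I|$.

*Step 1: Estimating the span.* Let $\mathcal A$ be the Euclidean space of antisymmetric $q\times q$ matrices with zero row sums. Its dimension is $d=\binom{q-1}2$. Let $S_{k,I}$ be the $I\times I$ block of $S_k$, and write
$$JS_{k,I}J/q=a_kB_k,\qquad a_k\ge0,\quad B_k\in\mathcal A,\quad\|B_k\|_F=1 .$$
Let $A:\mathcal A\to\mathbb R^K$ have rows $B_k$. Set $G=AA^\top$, $D=\operatorname{diag}(a_k)$ and $\kappa_k=\operatorname{tr}B_k^4$.

Define an operator $U$ on $\mathcal A\otimes\mathcal A$ by
$$\langle X\otimes X',\,U(Y\otimes Y')\rangle=\operatorname{tr}(XYX'Y').$$
It is self-adjoint, as one sees by transposing the product. It is a compression of a permutation of four tensor indices, so $\|U\|\le1$. Lemma 1 below shows that, with high probability,
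$$c\le a_k\le1,\qquad\kappa/2\le\kappa_k\le1,\qquad\|G-\mathrm{Id}\|\le C\delta,\tag{3}$$
$$\Big\|(A\otimes A)U(A\otimes A)^\top-\sum_k\kappa_k(e_k\otimes e_k)(e_k\otimes e_k)^\top\Big\|\le C\delta .\tag{4}$$

For a word $w=(i,j)$ with $i,j\in I$, set
$$\psi(w)=\frac W{2q}\,J(e_ie_j^\top-e_je_i^\top)J\in\mathcal A .$$
Set $\psi(w)=0$ for all other words. Under topic $k$, the mean of $\psi(w)$ is $a_kB_k$. Also $\|\psi(w)\|_F^2\le CW$. Every word has probability at most $2/W$, so $\mathbb E[\langle X,\psi(w)\rangle^2\mid\theta]\le C\|X\|_F^2$ for $X\in\mathcal A$.

Viewing $\psi$ as a vector, and conditionally on the topics, we have
$$\Gamma:=\mathbb E\,\psi(w_1)\psi(w_2)^\top=A^\top DRDA .$$
By (3), $\Gamma$ has rank $K$ and its nonzero eigenvalues are at least $c\rho$. Let $\hat\Gamma$ be its symmetrized empirical version from the first half of the users. Each summand has norm and matrix variance at most $CW$. The matrix Bernstein inequality [20] gives $\|\hat\Gamma-\Gamma\|\le C\rho\zeta$ with high probability.

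Let $P$ project onto the span of the $B_k$, and let $\hat P$ project onto the top $K$ eigenvectors of $\hat\Gamma$. The Davis–Kahan theorem gives $\|\hat P-P\|\le C\zeta$.

*Step 2: Finding the axes.* The rows $m_k$ of $G^{-1/2}A$ are orthonormal, and $\|m_k-B_k\|_F\le C\delta$. Conjugating (4) by $G^{-1/2}\otimes G^{-1/2}$ gives
$$\Big\|(P\otimes P)U(P\otimes P)-\sum_k\kappa_k(m_k\otimes m_k)(m_k\otimes m_k)^\top\Big\|\le C\delta .$$
Let $\Pi$ project onto the top $K$ eigenvectors of $(P\otimes P)U(P\otimes P)$. Define $\hat\Pi$ in the same way from $\hat P$, and put $\Pi_0=\sum_k(m_k\otimes m_k)(m_k\otimes m_k)^\top$. Since $\kappa_k\ge\kappa/2$, Davis–Kahan gives
$$\|\Pi-\Pi_0\|\le C\delta,\qquad\|\hat\Pi-\Pi\|\le C\zeta .$$

Lemma 3 below attaches to $\Pi$ a fixed point $X_k$ near each $m_k$. It lies in the range of $P$, because the range of $\Pi$ lies in that of $P\otimes P$. Thus
$$X_k=A^\top u_k,\qquad\|u_k-e_k\|\le C\delta .\tag{5}$$
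Apply the algorithm of Lemma 3 to $\hat\Pi$ with accuracy $1/M\le\zeta$. With high probability it returns, for every $k$, a unit vector $\hat X_k$ in the range of $\hat P$ that is within $C\zeta$ of $\pm X_k$.

*Step 3: Extending to all words.* Fix $k$. Let $Z$ be the solution of $\hat\Gamma Z=\hat X_k$ in the range of $\hat P$, so that $\|Z\|_F\le C/\rho$. For the analysis, put $v=RDAZ\in\mathbb R^K$. Then $A^\top Dv=\Gamma Z$ is within $C\zeta$ of $\hat X_k$. By (3),
$$\|v\mp D^{-1}u_k\|\le C\zeta .\tag{6}$$
In particular $1/2\le|v_k|\le C$, and the other coordinates of $v$ have Euclidean norm at most $C(\delta+\zeta)$.

For every word $(i,j)$,
$$Y(i,j):=W\,\mathbb E\big[\mathbf 1\{w_1=(i,j)\}\langle Z,\psi(w_2)\rangle\big]=\sum_lv_l\big(1+S_l(i,j)\big).$$
The variable being averaged, including the factor $W$, has variance at most $CW/\rho^2$. Estimate $Y(i,j)$ from the second half of the users by the median of $C\log Q$ block means. With high probability, all estimates $\hat Y(i,j)$, for all $k$, have error at most $C\zeta$. Set
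$$T(i,j)=\tfrac12\big(\hat Y(i,j)-\hat Y(j,i)\big),\qquad\hat t=\tfrac12\big(\hat Y(1,2)+\hat Y(2,1)\big).$$
These are within $C\zeta$ of $\sum_lv_lS_l(i,j)$ and of $\sum_lv_l$, respectively.

*Step 4: Cancellation of the other topics.* Condition on the signs and on the restrictions of all $\pi_l$ to $I$. For $i,j\notin I$, the entries $S_l(i,j)$ are independent over $l$ and symmetrically distributed.

In case (a), the law of the $\psi$-values depends on the topics only through their $I\times I$ blocks. Hence $v$ is conditionally independent of these entries. Hoeffding's inequality and a union bound give, with high probability,
$$|T(i,j)-v_kS_k(i,j)|\le C(\delta+\zeta)\sqrt{\log Q}\qquad\text{for all }k\text{ and all }i,j\notin I.\tag{7}$$

In case (b), apply Hoeffding's inequality to $D^{-1}u_k$ instead. This vector is determined by the blocks, whatever the weight prior. Bound the remainder in (6) by Cauchy–Schwarz. This gives (7) with right side $C(\delta\sqrt{\log Q}+\zeta\sqrt K)$.

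Case (b) also needs the scale. Condition now on the permutations only. Changing the signs leaves $P$, $\Pi$, the $a_l$ and the events (3)–(4) unchanged. It multiplies each of $B_l$, $m_l$ and $X_l$ by the corresponding sign. Therefore $u_{kl}=s_ks_lu_{kl}^0$, where $u^0_{kl}$ does not depend on the signs.

Hoeffding's inequality and (5) give $|\sum_{l\ne k}u_{kl}/a_l|\le C\delta\sqrt{\log Q}$ for all $k$, with high probability. By (6),
$$|\hat t-v_k|\le C\big(\delta\sqrt{\log Q}+\zeta\sqrt K\big).\tag{8}$$

*Step 5: Gluing.* Let $\epsilon'$ be the error bound in (7) for the case at hand. Each of the three runs estimates a multiple of every topic on all pairs outside its own group. Any two runs share the block of the third group.

On that block, $JTJ/q$ is within $\epsilon'$ of $v_ka_kB_k$ in Frobenius norm, where $q$, $a_k$ and $B_k$ now refer to the shared block. By (3), two such estimates have absolute cosine at least $1-C\epsilon'$ if they belong to the same topic, and at most $C\epsilon'$ otherwise. This matches the topics across runs. Least squares on the shared block gives the ratio of their multipliers to within $C\epsilon'$.

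Rescale the second and third runs to agree with the first. Every pair of items avoids at least one group, so we obtain a full matrix within $C\epsilon'$ of $v_kS_k$ entrywise. Divide it by the first run's $\hat t$, if that is nonzero, and call the result $\hat S_k$. This proves (a), and (8) gives (b). ∎

*Proof of Corollary 1:* For total rankings, part (a) gives $\operatorname{sign}\hat S_k=\pm S_k$, so each $B_k$ is known up to sign. We have
$$\mathbb E\psi(w_1)=\sum_ka_k(\mathbb E\theta_k)B_k,\qquad\mathbb E\theta_k\ge R_{kk}\ge\rho .$$
By Bernstein's inequality, the empirical mean has Frobenius error at most $C\rho\zeta$ with high probability. By (3), its least-squares coefficients on the known matrices $\pm B_k$ reveal all the signs.

For a Mallows topic, exchanging an inverted pair removes at least one inversion. So $S_k(i,j)$ has the sign of the reference order and magnitude at least $(1-\phi)/(1+\phi)$. Part (b) finishes the proof. ∎

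Two ingredients remain to be proved. The first is the diagonal structure of the four-cycle form.

**Lemma 1.** *Under (2), the bounds (3) and (4) hold with high probability.*

*Proof:* We use the bounded-difference inequality for permutations [21]. If a function of a uniform permutation of $n$ objects changes by at most $L$ under any transposition, then it deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2nL^2)}$.

Set $p=\lceil16\log Q\rceil$, and write $[\![X]\!]=(\mathbb E\|X\|^{2p})^{1/2p}$. Taking a maximum over at most $Q^8$ variables increases this norm by at most a constant factor. Also $\|X\|\le e[\![X]\!]$ except with probability $e^{-2p}$.

*Nondegeneracy.* By (1), $\mathbb E\kappa(S_{k,I})=\kappa(S_k^0)+O(1/Q)$, the error coming from repeated indices. A transposition in $\pi_k$ changes $\kappa(S_{k,I})$ by $O(1/Q)$. Hence $a_k^4\kappa_k=\kappa(S_{k,I})\ge\kappa/2$ for all $k$, except with probability $2Ke^{-cQ}$. Since $a_k,\kappa_k\le1$, the first two bounds of (3) follow.

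Condition on the signs and on sets $\pi_k(I)$ for which these bounds hold. The $B_k$ are then independent uniform relabelings of fixed matrices $B_k^0\in\mathcal A$ with entries $O(1/Q)$.

*Isotropy.* The space $\mathcal A$ is the exterior square of the standard representation of the symmetric group, which is irreducible. The second-moment operator of $B_k$ is symmetric, commutes with the group, and has trace one. It is therefore $\mathrm{Id}/d$:
$$\mathbb E\langle X,B_k\rangle^2=\|X\|_F^2/d .\tag{9}$$
Viewing $Z\in\mathcal A\otimes\mathcal A$ as an operator on $\mathcal A$, we also get
$$\mathbb E\langle Z,B_k\otimes B_k\rangle^2\le\mathbb E\|Z(B_k)\|_F^2=\|Z\|_F^2/d .\tag{10}$$

*Incoherence.* Let $k\ne l$, fix $B_k$, and let $\pi$ be the relabeling of $B_l^0$. The inner product $\langle B_k,B_l\rangle$ has mean zero and changes by $O(1/Q)$ under a transposition.

Up to the order of its columns, $B_kB_l$ has entries $\sum_tB_k(i,t)B_l^0(\pi(t),j)$. Each has mean zero and changes by $O(1/Q^2)$ under a transposition. Integrating the tail bounds and using Minkowski's inequality, we find
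$$[\![\mu]\!]\le C\sqrt{\frac{\log Q}Q},\qquad\mu:=\max_{k\ne l}\max\big\{|\langle B_k,B_l\rangle|,\ \|B_kB_l\|_F\big\}.\tag{11}$$

*The four-cycle matrix.* The matrix $\Phi=(A\otimes A)U(A\otimes A)^\top$ has entries
$$\Phi_{(k,l),(r,s)}=\operatorname{tr}(B_kB_rB_lB_s).$$
The entries with $k=l=r=s$ form the sum subtracted in (4). Every other entry contains two cyclically adjacent factors with different indices. By Cauchy–Schwarz, its absolute value is at most $\mu$.

Group these other entries by their equality pattern, which is a partition of the four index positions into $h$ classes, $2\le h\le4$. There are 14 patterns, so it suffices to bound each one.

Fix a pattern and color the topics independently and uniformly with $h$ colors. Retain an entry only if, for every $t$, the index in class $t$ has color $t$. The pattern's matrix is $h^h$ times the average of the retained matrix over colorings. By convexity, we may assume that different classes range over fixed disjoint sets of topics.

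Call a class *shared* if it contains both a row position and a column position. The retained matrix is block diagonal in the indices of the shared classes, with at most $K^2$ blocks. Fix a block and condition on its shared matrices. Inserting these unit vectors into their positions in $U$ leaves an operator of norm at most one.

Each remaining class lies wholly on one side. It contributes an independent family of unit vectors: $B_k$ if the class has one position, or $B_k\otimes B_k$ if it has two. By (9) and (10), Lemma 2 below applies. It bounds the $[\![\cdot]\!]$-norm of the block by
$$C\log^2Q\,\big(\sqrt{K/d}+[\![\mu]\!]\big)\le C\delta .$$
Taking the maximum over blocks and summing over patterns proves (4).

The same argument with two positions, and the identity in place of $U$, bounds the off-diagonal part of $G$. This completes (3). ∎

The next lemma iterates a matrix inequality over independent families, a device developed systematically in [22].

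**Lemma 2.** *Let $0\le j\le n\le4$ and $K\le d\le Q^2$. Let $Y_1,\dots,Y_n$ be random matrices, each with at most $K$ rows and $Q^4$ columns. Suppose that all their rows are independent unit vectors $y$ with $\mathbb Eyy^\top\preceq\mathrm{Id}/d$. For a fixed $V$ with $\|V\|\le1$, put*
$$\Xi=(Y_1\otimes\dots\otimes Y_j)\,V\,(Y_{j+1}\otimes\dots\otimes Y_n)^\top .$$
*Then*
$$[\![\Xi]\!]\le C(\log Q)^{n/2}\Big(\sqrt{K/d}+[\![\,\|\Xi\|_\infty]\!]\Big).$$

*Proof:* We use the matrix Rosenthal inequality [23, Theorem A.1]. For independent positive semidefinite matrices $H_k$ of dimension at most $Q^8$, and our choice of $p$, it states that
$$\Big(\mathbb E\Big\|\sum_kH_k\Big\|^p\Big)^{1/2p}\le\Big\|\sum_k\mathbb EH_k\Big\|^{1/2}+2\sqrt{ep}\,\Big(\mathbb E\max_k\|H_k\|^p\Big)^{1/2p}.$$

We argue by induction on $n$. For $n=0$, $\Xi$ is a scalar and the claim is trivial. Otherwise, transposing if necessary, write $\Xi=(Y_1\otimes\mathrm{Id})Z$ with $Z$ independent of $Y_1$. Let $y_k$ be the rows of $Y_1$, and let $\Xi_k=(y_k^\top\otimes\mathrm{Id})Z$.

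Then $\Xi^\top\Xi=\sum_k\Xi_k^\top\Xi_k$. Given $Z$, the summands are independent, and their means add up to at most $(K/d)Z^\top Z$. Therefore
$$[\![\Xi]\!]\le\sqrt{K/d}\,[\![Z]\!]+C\sqrt{\log Q}\,\max_k[\![\Xi_k]\!].\tag{12}$$

The same calculation with $Z=\mathrm{Id}$ gives $[\![Y_t]\!]\le C\sqrt{\log Q}$ for every $t$. By independence, $[\![Z]\!]\le C(\log Q)^{(n-1)/2}$. Given $y_k$, the submatrix $\Xi_k$ has the form in the lemma with $n-1$ families. The induction hypothesis and (12) finish the proof. ∎

The second ingredient is the rounding step. Its semidefinite program and Gaussian rounding follow [18], [19]. We include a proof because we need the stability statement as well. Identify $\mathbb R^d\otimes\mathbb R^d$ with the $d\times d$ matrices.

**Lemma 3.** *There is an absolute constant $\eta>0$ with the following property. Let $m_1,\dots,m_K\in\mathbb R^d$ be orthonormal, let $\Pi_0$ project onto the span of the $m_km_k^\top$, and let $\|\Pi-\Pi_0\|\le\eta$. Put*
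$$F(x)=\Pi(xx^\top)\,x,\qquad f(x)=F(x)/\|F(x)\| .$$

*(i) The map $f$ has a unique fixed point $x_k(\Pi)$ among the unit vectors within $1/10$ of $m_k$. Moreover $x_k(\Pi_0)=m_k$, and $\|x_k(\Pi)-x_k(\Pi')\|\le3\|\Pi-\Pi'\|$ for any two such operators.*

*(ii) Given $\Pi$, $K$ and $\tau\le\eta$, one can compute points in the image of $f$ within $\tau$ of $\pm x_k(\Pi)$, one for each $k$. The time is polynomial in $d$ and $\log(1/\tau)$, and the failure probability is at most $Ke^{-d}$.*

*Proof:* (i) We have $F(x)=\sum_l\langle m_l,x\rangle^3m_l+E(x)$. On the unit ball, $\|E\|\le\eta$ and $E$ is $3\eta$-Lipschitz. For unit vectors $x,y$ within $1/10$ of $m_k$,
$$|\langle m_k,x-y\rangle|=|\langle m_k-\tfrac12(x+y),x-y\rangle|\le\tfrac1{10}\|x-y\| .$$
So on this cap the term $l=k$ is $0.3$-Lipschitz, and the other terms together are $0.03$-Lipschitz. Also $\|F\|\ge0.995^3-\eta\ge0.98$ there.

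Hence $f$ is a $\frac12$-contraction on the cap. It maps the cap into itself because $\|f(m_k)-m_k\|\le\eta/0.98$. Replacing $\Pi$ by $\Pi'$ changes $f$ by at most $\|\Pi-\Pi'\|/0.98$. The contraction principle gives (i).

(ii) Suppose that all but $r\ge1$ of the points have been found. By (i), each found point $y$ is within $4\eta$ of its own $\pm m_k$. Use semidefinite programming to find the covariance of a centered Gaussian symmetric matrix $H$ such that
$$\operatorname{Cov}(H)\preceq\mathrm{Id},\qquad\mathbb E\|H\|_F^2=r,\qquad\mathbb EH^2\preceq\mathrm{Id},\qquad\mathbb E\langle H,\Pi H\rangle\ge(1-\eta)r,$$
$$\mathbb E[Hyy^\top H]\preceq16\eta^2\,\mathbb EH^2\quad\text{for every found }y .$$
The program is feasible: take $H=\sum g_km_km_k^\top$ over the missing $k$, with independent standard normal $g_k$.

Consider any solution, and put $\nu_k=\mathbb E(m_k^\top Hm_k)^2$. Then $\sum_k\nu_k=\mathbb E\langle H,\Pi_0H\rangle\ge(1-2\eta)r$. For a found $k$, the last constraint and the triangle inequality give $\nu_k\le64\eta^2\,m_k^\top(\mathbb EH^2)m_k$. These terms add up to at most $64\eta^2r$. So some missing $k$ has $\nu_k\ge1-3\eta$.

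Let $g=m_k^\top Hm_k/\sqrt{\nu_k}$ and $L=\mathbb E[gH]$. Then $\|L\|_F\le1$ and $m_k^\top Lm_k\ge1-3\eta$. Hence $\|L-m_km_k^\top\|_F^2\le6\eta$.

The Gaussian matrix $H'=H-gL$ is independent of $g$ and satisfies $\mathbb EH'^2\preceq\mathrm{Id}$. Thus $\mathbb E\|H'\|\le\sqrt{2\log2d}$ [20]. For a large absolute constant $C_0$, the event
$$g\ge C_0\sqrt{\log2d},\qquad\|H'\|\le2\sqrt{2\log2d}$$
has probability $(2d)^{-O(1)}$. On this event $\|H/g-m_km_k^\top\|\le10^{-3}$, provided $\eta$ is small. The top eigenvector $x$ of $H$ then passes the test
$$\langle xx^\top,\Pi(xx^\top)\rangle\ge0.999,\qquad|\langle x,y\rangle|\le\tfrac12\ \text{ for every found }y .$$

Conversely, any unit vector that passes has $\max_l\langle x,m_l\rangle^2\ge0.998$. It is therefore within $1/10$ of $\pm m_l$ for some missing $l$. Polynomially many samples of $H$ produce a passing vector except with probability $e^{-d}$. Since $f$ is odd, $O(\log(1/\tau))$ iterations of $f$ bring that vector within $\tau$ of $\pm x_l(\Pi)$. Repeat until $r=0$. ∎

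## IV. Discussion and Implications

### A. Role of $K$, $N$ and $M$

None of the three requirements can be relaxed substantially.

**Proposition 1.** *(i) If $K>W/2+1$, then for any distinct topics there is a full-rank weight prior under which they are not identifiable, for any $N$.*

*In (ii) and (iii), the topics are uniform total rankings, $K\le Q^2$, and $Q\to\infty$. Each user follows one uniformly chosen topic, so $\rho=1/K$.*

*(ii) If $N=1$ and $K\ge2Q$, the probability of exact recovery tends to zero for any $M$.*

*(iii) If $N=2$, $K/\log Q\to\infty$ and $M=o(W/\rho^2)$, the probability of exact recovery is at most $1/2+o(1)$.*

*Proof:* (i) Comparison matrices lie in a space of dimension $W/2$. After reordering, there is a vector $\alpha$ with $\sum_k\alpha_kS_k=0$, $\sum_k\alpha_k=0$ and $\alpha_K=1$.

Let $\theta$ be uniform on a small ball inside the simplex on which $\theta'=\theta-\theta_K\alpha$ is nonnegative. Such a ball exists near the center of the face $\theta_K=0$. Then $\beta\theta'=\beta\theta$ and $\theta_K'=0$. Replace topic $K$ by a copy of topic 1, and split $\theta_1'$ between the two copies in a uniformly random proportion. Both priors have full rank and generate the same data, but the second model omits $S_K$.

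(ii) The law of the data depends only on the tally $\sum_kS_k$, which takes at most $(K+1)^{W/2}$ values. Each multiset of rankings has probability at most $K!/(Q!)^K$. The success probability is at most the product of these two numbers, which tends to zero.

(iii) A user produces $(w,w')$ with probability $4n(w,w')/(KW^2)$, where $n(w,w')$ counts the rankings that agree with both words. Unless $w'$ is the reverse of $w$, a uniform ranking agrees with both with probability at least $1/6$. With probability $1-o(1)$, all these counts are at least $K/12$.

Exchanging the top two items of the first ranking is a measure-preserving involution that changes the multiset of rankings. It changes at most $4W$ counts, each by at most one. The resulting $\chi^2$-divergence is at most $192/(K^2W)$ per user. The two data laws are therefore at total variation distance $o(1)$. ∎

Part (i) matches the range of $K$ in Theorem 1(b) up to a factor of order $\log^6Q$. Part (iii) matches the number of users for total rankings in Corollary 1 up to a factor of order $\log^2Q$. We do not know whether the extra factor $K$ in Theorem 1(b) is needed.

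### B. Role of $\kappa$

Nondegeneracy excludes two different obstacles. Additive templates $S(i,j)=b_i-b_j$ have $\kappa(S)=0$. They span at most $Q-1$ dimensions, so the argument of Proposition 1(i) applies once $K>Q$.

At the other extreme, a tournament with independent random entries has $\kappa(S)=O(1/Q)$. Extracting such topics from their span is the unstructured problem, for which [12], [13] give evidence of hardness beyond $K\approx\sqrt W$. Rankings avoid both obstacles because their centered matrices have singular values of order $Q$.

### C. Role of Randomness

For total rankings and exact co-occurrence probabilities, only a small set of items needs to be random. Suppose that a known set $I_0$ of $C\sqrt K\log^3K$ items is ordered independently and uniformly by the topics, and that the rankings are otherwise arbitrary.

Corollary 1 recovers the restrictions to $I_0$ with probability at least $1-2/|I_0|$. They are linearly independent by (3). Each column of $\beta$ is then the unique vector in the range of $\beta R\beta^\top$ with the corresponding restriction. These items thus do the work that $K$ novel words do under separability.

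### D. Scope and Other Models

The guarantees are asymptotic. We have not optimized the constants or the exponent of the running time, both of which are large. For arbitrary templates, the error bound vanishes as $Q$ grows, but not as $M$ grows with $Q$ fixed. Exact recovery uses the discreteness of rankings.

The four-cycle bound uses only independence, isotropy (9) and incoherence (11), and its proof applies equally to symmetric matrices. This suggests analogous results when the topics are networks and the words are edges. Step 4 uses antisymmetry and would need a substitute in that setting.

## References

[1] W. Ding, P. Ishwar, and V. Saligrama. Most large topic models are approximately separable. In *Information Theory and Applications Workshop*, 2015.

[2] W. Ding, P. Ishwar, and V. Saligrama. A topic modeling approach to ranking. In *AISTATS*, 2015.

[3] W. Ding, P. Ishwar, and V. Saligrama. Learning mixed membership Mallows models from pairwise comparisons. arXiv:1504.00757, 2015.

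[4] S. Arora, R. Ge, and A. Moitra. Learning topic models – going beyond SVD. In *FOCS*, 2012.

[5] A. Liu and A. Moitra. Efficiently learning mixtures of Mallows models. In *FOCS*, 2018.

[6] C. Mao and Y. Wu. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. *Annals of Statistics*, 2022.

[7] S. Oh and D. Shah. Learning mixed multinomial logit model from ordinal data. In *NIPS*, 2014.

[8] A. Anandkumar, D. Foster, D. Hsu, S. Kakade, and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. In *NIPS*, 2012.

[9] V. Farias, S. Jagabathula, and D. Shah. A nonparametric approach to modeling choice with limited data. *Management Science*, 2013.

[10] K. Huang, X. Fu, and N. Sidiropoulos. Anchor-free correlated topic modeling: identifiability and algorithm. In *NIPS*, 2016.

[11] R. Kueng and J. Tropp. Binary component decomposition part II: the asymmetric case. arXiv preprint, 2019.

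[12] A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.

[13] C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv preprint, 2021.

[14] L. De Lathauwer, J. Castaing, and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Transactions on Signal Processing*, 2007.

[15] S. Hopkins, T. Schramm, and J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. In *COLT*, 2019.

[16] N. Johnston, B. Lovitz, and A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. In *FOCS*, 2023.

[17] R. R. Nadakuditi and H. Wu. Free component analysis: theory, algorithms and applications. *Foundations of Computational Mathematics*, 2023.

[18] T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. In *FOCS*, 2016.

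[19] T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. In *COLT*, 2017.

[20] J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

[21] B. Maurey. Construction de suites symétriques. *C. R. Acad. Sci. Paris*, 1979.

[22] A. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. In *STOC*, 2025.

[23] R. Chen, A. Gittens, and J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 2012.
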